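# Minimax Evaluation of Prediction Rules with Many Covariates in Semi-Supervised Settings under Stratified Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction rules are often fitted and evaluated with a small labeled sample drawn by stratified sampling from a large unlabeled cohort. Gronsbell, Liu, Tian and Cai showed that the overall misclassification rate (OMR) of a working regression model then has a root-$n$ asymptotically normal semi-supervised estimator. They assumed a fixed number $p$ of covariates and a continuously differentiable covariate density and regression function. We let $p$ grow with the number $n$ of labels, impose no sparsity, and require Hölder smoothness of order $\beta\ge0$ in a single covariate. We show that the minimax rate for the OMR is
$$n^{-1/2}+(\sqrt p/n)^{(1+\beta)/2}+(p/n)^{\max\{3/4,\,(1+\beta)/2\}},$$
up to a logarithmic factor in the last term. For $\beta>1$ the upper bound uses a cohort of size $N\gg p^2$. For $\beta>0$, our estimator retains the fixed-dimensional expansion and its efficiency gain whenever $p=o(n^\kappa)$. Here $\kappa=2\beta/(1+\beta)$ for $\beta\le1/5$, $\kappa=1/3$ for $1/5\le\beta\le1/2$, and $\kappa=\beta/(1+\beta)$ for $\beta\ge1/2$. No estimator allows a larger exponent, even if the covariate distribution is known.

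## 1 Introduction

In semi-supervised (SS) problems, covariates are recorded for $N$ subjects and the outcome is ascertained for only $n\ll N$ of them. Phenotyping from electronic health records is a typical example. Each label requires a chart review, charts are often selected within strata, and the same labels must serve both to fit a classifier and to assess it. Because features are cheap, it matters how many can be used before the assessment becomes unreliable.

Tian et al. (2007) developed supervised inference for the prediction error of a working model, and Gronsbell and Cai (2018) used unlabeled data to estimate accuracy measures more precisely. The work closest to ours is Gronsbell, Liu, Tian and Cai (2022), hereafter GLTC. Their Theorem 2 gives an asymptotically linear expansion for SS estimators of the Brier score and the OMR under stratified sampling, with $p$ fixed. They leave growing dimension open. Related work covers covariate shift (Wang et al., 2024), black-box imputations (Angelopoulos et al., 2023), and semiparametric efficiency (Xu et al., 2025). With many covariates, Park and Lee (2026) give inference for the realized Brier and log losses of a fitted logistic model. Their targets are random and their losses are smooth.

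A second literature concerns a known functional of smoothness $1+\beta$, evaluated at a $p$-dimensional mean. The rate there is $n^{-1/2}+(p/n)^{(1+\beta)/2}$, so the critical dimension is $n^{\beta/(1+\beta)}$. This is optimal in the worst case over functionals (Ibragimov et al., 1986; Zhou et al., 2021; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). These results do not settle the OMR. The map from regression coefficients to the OMR is unknown, and its empirical version is discontinuous. It also has a special form, so worst-case lower bounds need not apply.

We determine the minimax rate for the OMR, up to a logarithmic factor, at every smoothness level. The critical dimension is $n^{\kappa(\beta)}$, with the following exponents.

| Smoothness | Exponent $\kappa(\beta)$ | Relation to the generic exponent $\beta/(1+\beta)$ |
|---|---|---|
| $0\le\beta\le1/5$ | $2\beta/(1+\beta)$ | twice as large |
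| $1/5<\beta<1/2$ | $1/3$ | larger |
| $\beta\ge1/2$ | $\beta/(1+\beta)$ | equal |

Theorem 1 extends the expansion of GLTC to $p=o(n^{\kappa(\beta)})$ with a new estimator. Theorem 2 shows that the exponent cannot be improved. For $\beta\ge1/2$ our estimator adapts established bias corrections. The main new ingredients are the estimator for $\beta<1/2$ and the lower bounds.

Section 2 describes the data and the target. Sections 3 and 4 construct the estimator, Section 5 states the main results, and Section 6 gives confidence intervals. Section 7 discusses limitations. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Data Structure

The cohort consists of $N$ independent copies of $(y,u)$ with law $P$. Here $y\in\{0,1\}$, $u=(x,\mathcal S)$, and $\mathcal S\in\{1,\dots,S\}$ is the stratum, with $S$ fixed. We write $x=(x_1,z^\top)^\top$, where $x_1$ is continuous and $z\in\mathbb R^p$ has first coordinate one. The other coordinates of $z$ may be discrete.

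Let $N_s$ be the size of stratum $s$, and put $\hat\rho_s=N_s/N$ and $\rho_s=P(\mathcal S=s)$. We observe every $u_i$. In stratum $s$, a simple random sample of prescribed size $n_s$ is labeled, or the whole stratum if $N_s<n_s$. Let $V_i$ indicate labeling and let $n=\sum_sn_s$. For a constant $K$, we assume
$$n_s\ge n/K,\qquad n/N\to0,\qquad \delta:=(p/n)^{1/2}\to0.$$
The law $P$ may change with $n$.

### 2.2 Problem Set-Up

The working model $P(y=1\mid x)=g(\theta^\top x)$ may be misspecified. Its target parameter $\bar\theta$ solves
$$U(\theta):=E[x\{y-g(\theta^\top x)\}]=0.$$
Fix a cut-off $c=g(\tau)$. Let $\mathcal Y(t)=I\{g(t)>c\}$ and $d(y,a)=y(1-2a)+a^2$. The OMR is
$$\bar D=D(\bar\theta),\qquad D(\theta)=E\,d\{y,\mathcal Y(\theta^\top x)\}.$$
Taking $\mathcal Y=g$ instead gives the Brier score, which is treated in Remark 4.

Write $\theta=(\theta_1,\theta_z^\top)^\top$ and let $e_1$ be the first unit vector of $\mathbb R^p$. When $\theta_1>0$,
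$$\mathcal Y(\theta^\top x)=I\{x_1>b(\theta)^\top z\},\qquad b(\theta)=(\tau e_1-\theta_z)/\theta_1.$$

A law is $K$-sub-Gaussian if $E\exp\{(a^\top x)^2/K^2\}\le2$ for every unit vector $a$. For $h:\mathbb R\to\mathbb R$, let $\|h\|_{C^0}=\sup|h|$, with no continuity required. For $\beta>0$ and $j=\lceil\beta\rceil-1$, let $\|h\|_{C^\beta}$ be the maximum of $\sup|h|,\dots,\sup|h^{(j)}|$ and the $(\beta-j)$-Hölder constant of $h^{(j)}$. The procedure below uses the constants $\beta$ and $K$ of the conditions in Section 5.

## 3 Estimation Procedure

Within each stratum, randomly divide the labeled subjects into three folds whose sizes differ by at most one. Do the same for the unlabeled subjects. For a set $\mathcal B$ of subjects, let $\mathbb P_{n,\mathcal B}h$ be the $\hat\rho_s$-weighted sum of the stratum averages of $h$ over the labeled members of $\mathcal B$. Define $\mathbb P_{N,\mathcal B}h$ in the same way from the unlabeled members. For fold $k$ we write $\mathbb P_{n,k}$ and $\mathbb P_{N,k}$.

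### 3.1 Step 1: Pilot fit and imputation

Let $\tilde\theta$ solve $\mathbb P_{n,1}[x\{y-g(\theta^\top x)\}]=0$, and put
$$\tilde{\mathcal Y}=\mathcal Y(\tilde\theta^\top x),\qquad \tilde b=b(\tilde\theta),\qquad \hat A=\mathbb P_{N,1}\{xx^\top\dot g(\tilde\theta^\top x)\}.$$
From the labeled part of fold 1, construct two imputations $\tilde m_{\rm I}(u)$ and $\tilde m_{\rm II}(u)$ with values in $[0,1]$. Any method is allowed, including the two basis regressions of GLTC. The two imputations may coincide.

### 3.2 Step 2: Augmentation

We use augmented inverse probability weighting (Robins et al., 1994). The pilot risk $D(\tilde\theta)$ is estimated by
$$\tilde D=\mathbb P_{N,3}\,d(\tilde m_{\rm II},\tilde{\mathcal Y})+\mathbb P_{n,3}\{(1-2\tilde{\mathcal Y})(y-\tilde m_{\rm II})\}.$$
Next, divide fold 3 into $L$ disjoint blocks $\mathcal B_j$ with identical labeled and unlabeled counts in each stratum. Fewer than $L$ subjects of each type are left over. The score $U(\tilde\theta)$ is estimated in block $j$ by
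$$\xi_j=\mathbb P_{N,\mathcal B_j}[x\{\tilde m_{\rm I}-g(\tilde\theta^\top x)\}]+\mathbb P_{n,\mathcal B_j}\{x(y-\tilde m_{\rm I})\}.$$

Section 4 constructs an estimate $\hat\Delta$ of $\bar D-D(\tilde\theta)$. Our estimator $\hat D$ is the average of $\tilde D+\hat\Delta$ over the three cyclic rotations of the folds, as in cross-fitting (Chernozhukov et al., 2018). If any step is undefined, set $\hat D=0$.

## 4 Bias Correction via Polarization

For vectors $a_1,\dots,a_L$, let $a_J$ be their average over $j\in J$. For a function $T$, define
$$\operatorname{Pol}(T;a)=\frac1{L!}\sum_{\emptyset\ne J\subset\{1,\dots,L\}}(-1)^{L-|J|}|J|^L\,T(a_J).$$
This is the classical polarization formula. If $T$ is a polynomial of degree at most $L$, it gives the U-statistic that is unbiased for $T(Ea_1)$. For $L=2$ it is the half-sample jackknife of Quenouille (1956).

### 4.1 The case $\beta\ge1/2$

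Take $L=\lceil\beta\rceil$. Let $\hat\theta(\xi)$ solve
$$\mathbb P_{N,1}[x\{g(\theta^\top x)-g(\tilde\theta^\top x)\}]=\xi.$$
Set
$$\hat R(\xi)=\mathbb P_{n,2}\big[d\{y,\mathcal Y(\hat\theta(\xi)^\top x)\}-d(y,\tilde{\mathcal Y})\big],\qquad \hat\Delta=\operatorname{Pol}(\hat R;\xi).$$
This requires a fixed number of convex optimizations.

### 4.2 The case $0\le\beta<1/2$

Moving the boundary from $\tilde b$ to $\tilde b+v$ changes the loss by
$$f_v=(1-2y)\big[I\{x_1>(\tilde b+v)^\top z\}-I(x_1>\tilde b^\top z)\big].$$
Let $F(v)=Pf_v$ and $\hat F(v)=\mathbb P_{n,2}f_v$. Under our conditions, $F$ belongs to the class $\mathcal R$ of mixtures of ridge functions
$$v\mapsto\int H(z,v^\top z)\,\nu(dz),\qquad H(z,t)=\int_0^th(z,t')\,dt'.\tag{1}$$
Here $\nu$ is any $K$-sub-Gaussian law, and $h$ is measurable with $\sup_z\|h(z,\cdot)\|_{C^\beta}\le K$.

We first project $\hat F$ onto $\mathcal R$ in the norm
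$$\|F\|_*=\sup_{\|v\|\le1}\frac{|F(v)|}{\delta+\|v\|}.$$
The members of $\mathcal R$ are uniformly Lipschitz, so $\mathcal R$ contains a dense sequence. Fix such a sequence, with a representation (1) for each term. Let $F^*$ be the first term satisfying
$$\|F^*-\hat F\|_*\le\inf_{F'\in\mathcal R}\|F'-\hat F\|_*+\delta.$$

We then approximate $F^*$ by a polynomial. Let $\Lambda$ be an even Schwartz function with integral one and Fourier transform supported in $[-1,1]$. Put
$$w=C_wp^{1/4}n^{-1/2},\qquad L=\lfloor n^{2/3}\rfloor,$$
where $C_w$ is a sufficiently large constant. In the representation of $F^*$, replace $H$ by
$$H_w(z,t)=\int H(z,t-wt')\Lambda(t')\,dt'.$$
Let $T$ be the degree-$L$ Taylor polynomial at $v=0$ of the resulting function. Finally, set
$$\psi_j=\nabla b(\tilde\theta)\hat A^{-1}\xi_j,\qquad \hat\Delta=\operatorname{Pol}(T;\psi).$$

Approximating a rough functional and estimating the approximation without bias is the approach of Lepski et al. (1999) and Cai and Low (2011). Zhou and Li (2019) use Fourier truncation in the Gaussian shift model. The gain here is that the form (1) permits a bandwidth $w$ smaller than the pilot error $\delta$ by a factor of order $p^{1/4}$.

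## 5 Asymptotic Analysis

**Condition 1.** The link $g:\mathbb R\to(0,1)$ has $\dot g>0$ and bounded derivatives of every order.

**Condition 2.** The vector $x$ is $K$-sub-Gaussian, $E(xx^\top)\succeq I/K$, and $\rho_s\ge1/K$. The parameter $\bar\theta$ exists, with $\|\bar\theta\|\le K$ and $\bar\theta_1\ge1/K$.

**Condition 3.** For some $K$-sub-Gaussian law $\mu$, the vector $x$ has a density $f(t,z)\le K$ with respect to $dt\,\mu(dz)$. The function
$$q(t,z)=\{1-2P(y=1\mid x_1=t,z)\}f(t,z)$$
satisfies $\sup_z\|q(\cdot,z)\|_{C^\beta}\le K$.

**Condition 4.** There are nonrandom $[0,1]$-valued functions $m_{\rm I}$ and $m_{\rm II}$, possibly depending on $n$, such that in each rotation
$$P(\tilde m_{\rm I}-m_{\rm I})^2+P(\tilde m_{\rm II}-m_{\rm II})^2=o_p(1).$$

Let $\mathcal P_p(\beta,K)$ be the set of laws satisfying Conditions 2 and 3.

**Remark 1.** Condition 1 is stronger than the link condition of GLTC, but covers the logit and probit links. In Condition 3 one may take $\mu$ to be the law of $z$, or a reference measure such as the uniform law on a box. For fixed $p$, a compactly supported $C^1$ density and a $C^1$ regression function give $\beta=1$. No smoothness in $z$ is needed. Condition 4 requires neither a convergence rate nor a correct imputation model.

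### 5.1 Asymptotic Properties of $\hat D$

Define
$$\alpha=\max\Big\{\frac34,\frac{1+\beta}2\Big\},\qquad r_n=\Big(\frac{\sqrt p}{n}\Big)^{(1+\beta)/2}+\Big(\frac pn\Big)^{\alpha}.$$
For $\beta>0$, let $A=E\{xx^\top\dot g(\bar\theta^\top x)\}$ and $\bar\lambda=A^{-1}\nabla D(\bar\theta)$, and put
$$\varphi=\{1-2\mathcal Y(\bar\theta^\top x)\}(y-m_{\rm II})+\bar\lambda^\top x\,(y-m_{\rm I}),\qquad \sigma_n^2=\sum_s\rho_s^2\frac n{n_s}\operatorname{var}(\varphi\mid\mathcal S=s).$$
The following theorem is proved in Appendices A–D.

**Theorem 1.** *Assume Condition 1. If $\beta>1$, assume also $p^2=o(N)$. Along every sequence of laws in $\mathcal P_p(\beta,K)$, the following hold.*

*(i) For arbitrary imputations, $\hat D-\bar D=O_p(n^{-1/2}+r_n)$.*

*(ii) If $\beta>0$ and Condition 4 holds, then*
$$\hat D-\bar D=\sum_{s=1}^S\frac{\rho_s}{n_s}\sum_{i=1}^NV_iI(\mathcal S_i=s)\{\varphi_i-E(\varphi\mid\mathcal S=s)\}+O_p(r_n)+o_p(n^{-1/2}).$$

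*(iii) If, in addition, $p=o(n^{\kappa(\beta)})$ and $\liminf\sigma_n>0$, then $\sqrt n(\hat D-\bar D)/\sigma_n\Rightarrow N(0,1)$.*

**Remark 2.** For the limiting imputations of GLTC, $E\varphi=0$ and the centering terms sum to zero. The leading term in (ii) is then exactly the one in their Theorem 2.

Their efficiency comparison also carries over. Suppose $m_{\rm I}=m_{\rm II}=P(y=1\mid u)$, so that $E(\varphi\mid u)=0$. The supervised influence function, like the one for any other imputations, differs from $\varphi$ by a function of $u$. Its variance is therefore at least as large in every stratum.

### 5.2 Minimax Lower Bound

The next theorem is proved in Appendix E.

**Theorem 2.** *Assume Condition 1, fix $\beta\ge0$, and let $K$ be sufficiently large. There is $c_0>0$ such that, for all large $n$, all $N$ and all $1\le p\le n/\log n$,*
$$\inf_{\check D}\sup_{P\in\mathcal P_p(\beta,K)}\Pr\left(|\check D-\bar D|\ge c_0\Big[n^{-1/2}+\Big(\frac{\sqrt p}n\Big)^{(1+\beta)/2}+\Big(\frac p{n\log n}\Big)^{\alpha}\Big]\right)\ge\frac14.$$
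*The infimum is over all estimators, including those that are given the law of $u$.*

Comparing the last two terms with $n^{-1/2}$ gives
$$\kappa(\beta)=\min\Big\{\frac{2\beta}{1+\beta},\,1-\frac1{2\alpha}\Big\},$$
which is the exponent in the table. Uniform root-$n$ estimation is impossible if $p/(n^{\kappa(\beta)}\log n)\to\infty$.

For $\beta\le1/5$ there is no logarithmic gap: root-$n$ estimation is possible if and only if $p=O(n^{\kappa(\beta)})$. In particular, for $\beta=0$ it is possible exactly when $p$ is bounded. At $\beta=1$, the smoothness level of GLTC, the critical exponent is $1/2$.

**Remark 3.** The improvement for $\beta<1/2$ does not come from extra smoothness of $D$. Appendix E.2 exhibits a law at which perturbing the slopes by a small vector $v$ increases $D$ by an amount of order $\|v\|^{1+\beta}$. At the usual estimation error $\|v\|\asymp\delta$, even the exact risk of the perturbed rule misses $\bar D$ by order $(p/n)^{(1+\beta)/2}$.

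**Remark 4.** For the Brier score, parts (a) and (b) of Lemma A1 hold for every $\beta$ under Conditions 1 and 2 alone. Appendices B and D use nothing else about $\mathcal Y$ to prove Theorem 1. The theorem therefore holds for the Brier score with the estimator of Section 4.1 and any $\beta\ge1/2$. If $p^2=o(N)$, this allows $p\le n^{1-\epsilon}$ for any fixed $\epsilon>0$, in line with the theory of smooth functionals.

## 6 Variance Estimation for Inference

For the OMR, define
$$\hat\lambda=-\frac1{2\delta}\hat A^{-1}\nabla b(\tilde\theta)^\top\mathbb P_{n,2}\{z(1-2y)I(|x_1-\tilde b^\top z|\le\delta)\},$$
$$\hat\varphi=(1-2\tilde{\mathcal Y})(y-\tilde m_{\rm II})+\hat\lambda^\top x(y-\tilde m_{\rm I}).$$
Let $\hat v_s$ be the sample variance of $\hat\varphi$ among the labeled subjects of stratum $s$ in fold 3. Put $\hat\sigma^2=\sum_s\hat\rho_s^2(n/n_s)\hat v_s$.

**Proposition 1.** *Under the assumptions of Theorem 1(iii), $\hat\sigma^2-\sigma_n^2=o_p(1)$. Wald intervals centered at $\hat D$ with standard error $\hat\sigma/\sqrt n$ therefore have asymptotically nominal coverage.*

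## 7 Discussion

The two dimension-dependent terms in the rate have different origins. The term $(\sqrt p/n)^{(1+\beta)/2}$ comes from uncertainty about where the decision boundary lies relative to a rough feature of the regression function. The term $(p/n)^\alpha$ comes from features that lie along the unknown boundary and cannot be detected. Unlabeled data can reduce the leading variance, but Theorem 2 shows that they remove neither term in the worst case.

Some questions remain open. The bounds differ by a factor $(\log n)^\alpha$ in the last term. The procedure uses $\beta$ and $K$, and we do not claim that $p^2=o(N)$ is necessary for $\beta>1$. The estimator of Section 4.2 establishes what is statistically attainable, but we have no efficient algorithm for it. We have not studied finite-sample performance numerically.

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science* 382.

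Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Goldwasser, S. and Micali, S. (1984). Probabilistic encryption. *J. Comput. System Sci.* 28.

Gronsbell, J. and Cai, T. (2018). Semi-supervised approaches to efficient evaluation of model prediction performance. *J. R. Stat. Soc. B* 80.

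Gronsbell, J., Liu, M., Tian, L. and Cai, T. (2022). Efficient evaluation of prediction rules in semi-supervised settings under stratified sampling. *J. R. Stat. Soc. B* 84. arXiv:2010.09443.

Ibragimov, I. A., Nemirovskii, A. S. and Khasminskii, R. Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.* 31.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Park, S. and Lee, E. R. (2026). Single-fit inference for the realized prediction error of a logistic model with many predictors. arXiv:2611.25395.

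Quenouille, M. H. (1956). Notes on bias in estimation. *Biometrika* 43.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Tian, L., Cai, T., Goetghebeur, E. and Wei, L. J. (2007). Model evaluation based on the sampling distribution of estimated absolute prediction error. *Biometrika* 94.

Wang, L., Wang, X., Liao, K. P. and Cai, T. (2024). Semi-supervised transfer learning for evaluation of model classification performance. *Biometrics* 80. arXiv:2208.07927.

Xu, Z., Witten, D. and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010.

Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.

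# Appendix

Positive constants $C,C_1,c_1,\dots$ depend only on $K,\beta,g,c,S$ and fixed auxiliary functions. They do not depend on $C_w$. Derivatives are measured in operator norm unless the Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$ is indicated.

## A Preliminary Lemmas

In Appendices A–D we condition on the strata, the labeling indicators and all splits. The observations are then independent, with law $P_s=P(\cdot\mid\mathcal S=s)$ in stratum $s$. Put
$$P^\circ=\sum_s\hat\rho_sP_s,\qquad \eta=\max_s|\hat\rho_s/\rho_s-1|=O_p(N^{-1/2})=o_p(n^{-1/2}).$$
We work on the event $\eta\le1/2$. All the weighted averages have conditional mean $P^\circ h$. Since $P_s\le KP$,
$$|(P^\circ-P)h|\le\eta P|h|,\quad \operatorname{var}(\mathbb P_{n,k}h)\le\frac{CPh^2}n,\quad \operatorname{var}(\mathbb P_{N,k}h)\le\frac{CPh^2}N.\tag{A.1}$$
Apply (A.1) to $(a^\top x)h$ for unit vectors $a$, use Cauchy–Schwarz, and sum the variances over coordinates. This gives
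$$\begin{aligned}\|(\mathbb P_{n,k}-P)(xh)\|&=O_p\{\delta(Ph^4)^{1/4}\},\\ \|(\mathbb P_{N,k}-P)(xh)\|&=O_p\{(p/N)^{1/2}(Ph^4)^{1/4}\}.\end{aligned}\tag{A.2}$$
These bounds also hold when $h$ depends on observations that do not enter the average.

Let $M(\theta)=P\{xg(\theta^\top x)\}$ and $A(\theta)=\nabla M(\theta)$. Then $U(\theta)=M(\bar\theta)-M(\theta)$.

**Lemma A1.** *There is a ball $\Theta_0$ of constant radius at most one, centered at $\bar\theta$, for which the following hold.*

*(a) For $\theta,\theta'\in\Theta_0$, $P|\mathcal Y(\theta^\top x)-\mathcal Y(\theta'^\top x)|\le C\|\theta-\theta'\|$.*

*(b) If $\beta>0$, the derivatives of $D$ up to order $\lceil\beta\rceil$ are bounded by $C$ on $\Theta_0$. The last is Hölder with exponent $1+\beta-\lceil\beta\rceil$ and constant $C$.*

*(c) For $\|\theta\|\le K+2$, $A(\theta)\succeq c_1I$. With probability tending to one, the same holds for all these $\theta$ with $P$ replaced by $\mathbb P_{n,1}$ or $\mathbb P_{N,1}$.*

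*(d) For $\|\zeta\|\le c_2$, the equation $M(\theta)=M(\bar\theta)+\zeta$ has a unique solution $\vartheta(\zeta)\in\Theta_0$. Each derivative of $\vartheta$ is bounded independently of $p$. Also, $\|\tilde\theta-\bar\theta\|=O_p(\delta)$.*

*Proof.* Choose $\Theta_0$ so that $\theta_1\ge1/(2K)$ on it. Each derivative of $b$ is then bounded there. For any $b,b'$,
$$P|I(x_1>b^\top z)-I(x_1>b'^\top z)|\le K\int|(b-b')^\top z|\,d\mu\le C\|b-b'\|.\tag{A.3}$$
This proves (a).

As a function of $b$, the risk is $Ey+\int\!\int_{b^\top z}^\infty q(t,z)\,dt\,d\mu$. For $1\le l\le\lceil\beta\rceil$, its $l$th derivative is
$$-\int\partial_t^{l-1}q(b^\top z,z)\,z^{\otimes l}\,d\mu.$$
Hölder's inequality and the chain rule give (b).

By the Paley–Zygmund and Markov inequalities, the sets
$$\{|a^\top x|\ge c_3,\ |\theta^\top x|\le C_1\},\qquad \|a\|=1,\quad\|\theta\|\le K+2,$$
have $P$-probability at least $c_3$, for suitable constants. They form a VC class of dimension $O(p)$. Since $p/n\to0$, the VC inequality in each stratum shows that, with probability tending to one, all their weighted empirical probabilities exceed $c_3/4$. As $\dot g$ is bounded below on $[-C_1,C_1]$, (c) follows.

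For (d) we use an elementary fact. Let $W$ be the gradient of a convex function whose Hessian is at least $c_1I$ on the unit ball about $\theta^*$. If $\|W(\theta^*)\|<c_1$, then $W$ has a unique zero $\theta^\dagger$, and
$$\|\theta^\dagger-\theta^*\|\le\|W(\theta^*)\|/c_1.\tag{A.4}$$
Indeed, $(\theta-\theta^*)^\top W(\theta)>0$ on every sphere about $\theta^*$ with radius in $(\|W(\theta^*)\|/c_1,1]$.

This gives the existence of $\vartheta$ and, with (A.2), the bound for $\tilde\theta$. Conditions 1 and 2 bound each derivative of $M$. Repeated differentiation of $\nabla\vartheta=A(\vartheta)^{-1}$ then bounds each derivative of $\vartheta$. ∎

The next lemma is the Hoeffding decomposition of the polarized estimator. Closely related expansions underlie Zhou et al. (2021) and Chang and Kuchibhotla (2026).

**Lemma A2.** *Let $T$ be a polynomial of degree at most $L$. Let $a_1,\dots,a_L$ be i.i.d. with mean $a^\circ$, covariance at most $\sigma^2I$, and average $\bar a$. Then*
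$$\operatorname{Pol}(T;a)=T(a^\circ)+\nabla T(a^\circ)^\top(\bar a-a^\circ)+Z,\qquad EZ^2\le\sum_{l=2}^L\Big(\frac{e\sigma^2}L\Big)^l\frac{\|\nabla^lT(a^\circ)\|_{\rm HS}^2}{l!}.$$

*Proof.* Put $\varepsilon_j=a_j-a^\circ$ and $B_l=\nabla^lT(a^\circ)$. For $0\le l\le L$,
$$|J|^LB_l[\varepsilon_J^{\otimes l}]=\sum_{(j_1,\dots,j_L)\in J^L}B_l[\varepsilon_{j_1},\dots,\varepsilon_{j_l}].$$
The alternating sum over $J$ retains only the tuples that are permutations of $1,\dots,L$. Hence $\operatorname{Pol}(T;a)=\sum_lZ_l/l!$, where $Z_l$ is the average of $B_l[\varepsilon_{j_1},\dots,\varepsilon_{j_l}]$ over subsets of size $l$.

Terms from different subsets are orthogonal, and each has second moment at most $\sigma^{2l}\|B_l\|_{\rm HS}^2$. The bound follows from $l!\binom Ll\ge(L/e)^l$. ∎

Given folds 1 and 2, the $\xi_j$ are i.i.d. Their mean $\xi^\circ=P^\circ[x\{y-g(\tilde\theta^\top x)\}]$ and covariance satisfy
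$$\|\xi^\circ-U(\tilde\theta)\|\le C\eta,\qquad \operatorname{cov}(\xi_j)\preceq C(L/n)I.\tag{A.5}$$
Write $\bar\xi$ for their average. Appendices B and C prove that
$$\hat\Delta=\bar D-D(\tilde\theta)+\lambda_n^\top(\bar\xi-\xi^\circ)+O_p(r_n)+o_p(n^{-1/2}).\tag{A.6}$$
Here $\lambda_n$ depends only on folds 1 and 2, and $\|\lambda_n\|=O_p(1)$. If $\beta>0$, then also $\|\lambda_n-\bar\lambda\|=o_p(1)$.

## B Asymptotic Properties of $\hat\Delta$ for $\beta\ge1/2$

Let $\zeta_j=\xi_j-U(\tilde\theta)$ and $\zeta^\circ=\xi^\circ-U(\tilde\theta)$. Since $L$ is fixed, $\max_J\|\zeta_J\|=O_p(\delta)$.

The vector $\theta_J=\vartheta(\zeta_J)$ satisfies $M(\theta_J)-M(\tilde\theta)=\xi_J$. Neither it nor $\tilde\theta$ depends on the unlabeled observations of fold 1. Apply (A.2) with $h=g(\theta_J^\top x)-g(\tilde\theta^\top x)$, followed by (A.4), to obtain
$$\|\hat\theta(\xi_J)-\theta_J\|=O_p\{p/(nN)^{1/2}\}.$$
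This is $O_p(r_n)$ if $\beta\le1$, and $o_p(n^{-1/2})$ if $p^2=o(N)$.

The vector $\hat\theta(\xi_J)$ is independent of fold 2. By (A.1) and Lemma A1(a),
$$\hat R(\xi_J)=D\{\hat\theta(\xi_J)\}-D(\tilde\theta)+O_p\{(\delta/n)^{1/2}+\eta\}.$$
With $G=D\circ\vartheta$, it follows that
$$\hat\Delta=\operatorname{Pol}(G;\zeta)-D(\tilde\theta)+O_p(r_n)+o_p(n^{-1/2}).$$

By Lemma A1(b) and (d), replacing $G$ with its degree-$L$ Taylor polynomial at $\zeta^\circ$ costs $O_p(\delta^{1+\beta})=O_p(r_n)$. An $l$-linear form on $\mathbb R^{p+1}$ satisfies $\|B\|_{\rm HS}^2\le(p+1)^{l-1}\|B\|^2$. The term $Z$ in Lemma A2 therefore has conditional second moment at most
$$C\sum_{l=2}^Lp^{l-1}n^{-l}=o(n^{-1}).$$
Finally, $G(\zeta^\circ)=\bar D+O_p(\eta)$ and $\nabla G(0)=\bar\lambda$. This proves (A.6) with $\lambda_n=\nabla G(\zeta^\circ)$.

## C Asymptotic Properties of $\hat\Delta$ for $\beta<1/2$

### C.1 Error of the projection

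The exponent $3/4$ arises from the local oscillation of an empirical process of indicators, as in Kiefer (1967).

**Lemma A3.** $\|F^*-F\|_*=O_p(\delta^{1/2})$.

*Proof.* The function $F$ has the form (1) with $\nu=\mu$ and $h(z,t)=-q(\tilde b^\top z+t,z)$. Thus $\|F^*-F\|_*\le2\|\hat F-F\|_*+\delta$.

Condition on fold 1 and fix a stratum $s$. Let $\mathbb G$ be the empirical law of its labeled fold-2 observations minus $P_s$. We claim that, for $\delta\le r\le2$,
$$E\sup_{\|v\|\le r}|\mathbb Gf_v|\le C\delta\sqrt r.\tag{C.1}$$
By (A.3), $P_s(f_v-f_{v'})^2\le C\|v-v'\|$. Also $|f_v-f_{v'}|\le1$ and $f_0=0$.

Take $2^{-j}r$-nets of the ball, of size at most $(3\cdot2^j)^p$, starting from $\{0\}$. Stop at the first level $j_0$ with mesh at most $\delta^2$, so that $j_0\le C\log(1/\delta)$. There are at most $e^{Cjp}$ chaining increments at level $j$. Bernstein's maximal inequality bounds their total contribution by
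$$C\sum_{j=1}^{j_0}\{\delta(j2^{-j}r)^{1/2}+j\delta^2\}\le C\delta\sqrt r+C\delta^2\log^2(1/\delta).$$

For the remaining increments we use Corollary 5.1 of Chernozhukov et al. (2014). Suppose a class has envelope one, second moments at most $\sigma^2\le1$, and uniform $L^2$ covering numbers at most $(A_0/\epsilon)^{v_0}$, with $A_0\ge e$ and $v_0\ge1$. Then the expected supremum of its centered averages over $m$ i.i.d. observations is at most
$$C\big[\sigma\{v_0\log(A_0/\sigma)/m\}^{1/2}+v_0\log(A_0/\sigma)/m\big].$$
The class $\{f_v-f_{v'}:\|v-v'\|\le\delta^2\}$ is built from two halfspace indicators. We may therefore take $A_0=C$, $v_0=Cp$ and $\sigma=C\delta$, which gives $C\delta^2\log(1/\delta)$. Since $r\ge\delta$, (C.1) follows.

Now apply (C.1) at $r=2^j\delta$, divide by $r$, and sum over $j$ and the strata. The result is $O(\delta^{1/2})$. The remaining bias satisfies $|(P^\circ-P)f_v|\le C\eta\|v\|$. ∎

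### C.2 Polynomial approximation of ridge mixtures

**Lemma A4.** *Let $T$ be constructed from $F^*\in\mathcal R$ as in Section 4.2. Suppose $w\le1$ and $\|v\|^2\le Lw^2/(4K^2)$. Then*
$$|T(v)-F^*(v)|\le Cw^{1+\beta},\qquad \|\nabla T(v)\|\le C,$$
$$\|\nabla^lT(v)\|_{\rm HS}^2\le w^{2+2\beta}\big(Cl\sqrt p/w^2\big)^l\qquad(2\le l\le L).$$
*If $\beta>0$, then also $\|\nabla T(v)-\nabla F^*(v)\|\le Cw^\beta$.*

*Proof.* Derivatives of $H_w$ are taken in its second argument. Since $\int\Lambda=1$ and $\int t\Lambda(t)\,dt=0$,
$$|H_w-H|\le Cw^{1+\beta},\qquad |H_w'-h|\le Cw^\beta.$$
Moreover,
$$|H_w''(z,t)|=w^{-1}\Big|\int\{h(z,t-wt')-h(z,t)\}\Lambda'(t')\,dt'\Big|\le Cw^{\beta-1}.$$
The spectrum of $H_w''$ lies in $[-1/w,1/w]$. By Bernstein's inequality for band-limited functions, each further derivative multiplies the supremum norm by at most $1/w$. Hence
$$|H_w^{(l)}|\le Cw^{1+\beta-l}\qquad(l\ge2),$$
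with $C$ independent of $l$.

Let $T_z$ be the degree-$L$ Taylor polynomial of $H_w(z,\cdot)$ at zero. Then $T(v)=\int T_z(v^\top z)\,d\nu$. Taylor's theorem and the inequality $a^j/j!\le2^{-j}e^{2a}$ give, for $0\le l\le L$,
$$|T_z^{(l)}(v^\top z)-H_w^{(l)}(z,v^\top z)|\le C2^lw^{1+\beta-l}\mathcal E(z),\qquad \mathcal E(z)=2^{-L}e^{2|v^\top z|/w}.$$
Sub-Gaussianity yields
$$\int\mathcal E^2\,d\nu\le2\cdot4^{-L}\exp(4K^2\|v\|^2/w^2)\le2.$$
Taking $l=0,1$ and using Cauchy–Schwarz proves the assertions about $T$ and $\nabla T$.

For $l\ge2$, let $z,z'$ be independent with law $\nu$. Then
$$\begin{aligned}\|\nabla^lT(v)\|_{\rm HS}^2&=E\{T_z^{(l)}(v^\top z)\,T_{z'}^{(l)}(v^\top z')\,(z^\top z')^l\}\\&\le C4^lw^{2(1+\beta-l)}\{E(z^\top z')^{2l}\}^{1/2}.\end{aligned}$$
Condition on $z$, and then apply Minkowski's inequality to $\sum_iz_i^2$. This gives
$$E(z^\top z')^{2l}\le(Cl)^lE\|z\|^{2l}\le(Cl)^l(Clp)^l.$$
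Substitution completes the proof. ∎

### C.3 Proof of (A.6)

Let $\bar v=b(\bar\theta)-\tilde b$. Then $\|\bar v\|=O_p(\delta)$ and $F(\bar v)=\bar D-D(\tilde\theta)$.

Use (A.5), a Taylor expansion of $M$, and (A.2) with $h=\dot g(\tilde\theta^\top x)\,x^\top(\bar\theta-\tilde\theta)$. In Euclidean norm,
$$\xi^\circ=A(\tilde\theta)(\bar\theta-\tilde\theta)+O_p(\delta^2+\eta)=\hat A(\bar\theta-\tilde\theta)+O_p(\delta^2+\eta).$$
The conditional mean $v^\circ$ of $\psi_j$ therefore satisfies $\|v^\circ-\bar v\|=O_p(\delta^2+\eta)$. In particular, $\|v^\circ\|^2/w^2=O_p(\sqrt p)=o_p(L)$.

With probability tending to one, Lemma A4 applies at $v^\circ$ and $\operatorname{cov}(\psi_j)\preceq C(L/n)I$. Apply Lemma A2 conditionally on folds 1 and 2. Since $l^l/l!\le e^l$,
$$EZ^2\le w^{2+2\beta}\sum_{l\ge2}\Big(\frac{C_1\sqrt p}{nw^2}\Big)^l\le w^{2+2\beta},$$
provided $C_w^2\ge2C_1$. Lemmas A3 and A4 also give
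$$T(v^\circ)=F(\bar v)+O_p(w^{1+\beta}+\delta^{3/2}+\eta).$$
As $w^{1+\beta}+\delta^{3/2}=O(r_n)$, (A.6) holds with
$$\lambda_n=\hat A^{-1}\nabla b(\tilde\theta)^\top\nabla T(v^\circ),\qquad\|\lambda_n\|=O_p(1).$$

Now let $\beta>0$. The gradients of $F$ and $F^*$ are $\beta$-Hölder with constant $C$. Difference quotients with step $\delta$, together with Lemma A3, give
$$\|\nabla F^*(\bar v)-\nabla F(\bar v)\|=O_p(\delta^{1/2}+\delta^\beta).$$
Thus $\|\nabla T(v^\circ)-\nabla F(\bar v)\|=o_p(1)$. The chain rule gives $\nabla b(\bar\theta)^\top\nabla F(\bar v)=A\bar\lambda$. By (A.2) and the Lipschitz continuity of $A(\cdot)$, $\|(\hat A-A)\bar\lambda\|=O_p(\delta)$. Consequently,
$$\lambda_n-\bar\lambda=\hat A^{-1}\big\{\nabla b(\tilde\theta)^\top\nabla T(v^\circ)-A\bar\lambda+(A-\hat A)\bar\lambda\big\}=o_p(1).\tag{C.2}$$

## D Asymptotic Properties of $\hat D$ and $\hat\sigma$

*Proof of Theorem 1.* By (A.1),
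$$\tilde D-D(\tilde\theta)=(\mathbb P_{n,3}-P^\circ)\{(1-2\tilde{\mathcal Y})(y-\tilde m_{\rm II})\}+O_p(N^{-1/2}).$$
This is $O_p(n^{-1/2})$. By (A.5), so is $\lambda_n^\top(\bar\xi-\xi^\circ)$. Part (i) follows from (A.6).

For (ii), we make the following replacements. Each changes a centered average by a term with conditional variance $o_p(n^{-1})$.

1. Replace $\lambda_n$ by $\bar\lambda$, using (A.5).
2. Drop the centered unlabeled average in $\bar\lambda^\top(\bar\xi-\xi^\circ)$, whose variance is $O(N^{-1})$.
3. Restore the labeled subjects left out of the blocks. The difference has variance $O(L/n^2)$.
4. Replace $\tilde{\mathcal Y},\tilde m_{\rm I},\tilde m_{\rm II}$ by their limits. This uses Lemma A1(a), Condition 4, and the bound $P\{(\bar\lambda^\top x)^2(\tilde m_{\rm I}-m_{\rm I})^2\}\le C\{P(\tilde m_{\rm I}-m_{\rm I})^2\}^{1/2}$.

We obtain
$$\tilde D+\hat\Delta-\bar D=(\mathbb P_{n,3}-P^\circ)\varphi+O_p(r_n)+o_p(n^{-1/2}).$$
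After averaging over rotations, each labeled subject in stratum $s$ has weight $(\rho_s/n_s)\{1+O(\eta+n^{-1})\}$. This proves (ii).

If $p=o(n^{\kappa(\beta)})$, then $r_n=o(n^{-1/2})$. Since $P_s\varphi^4\le C$, Lyapunov's theorem gives (iii). ∎

*Proof of Proposition 1.* Let $h=-(1-2y)I(|x_1-\tilde b^\top z|\le\delta)/(2\delta)$. Then $Ph^4\le C\delta^{-3}$, so (A.2) gives $\|(\mathbb P_{n,2}-P)(zh)\|=O_p(\delta^{1/4})$. Condition 3 gives
$$\|P(zh)-\nabla F(\bar v)\|=O_p(\delta^{\min(\beta,1)}).$$
The argument for (C.2) now yields $\|\hat\lambda-\bar\lambda\|=o_p(1)$. Hence $P_s(\hat\varphi-\varphi)^2=o_p(1)$. Since the function $\hat\varphi$ is independent of fold 3 and $P_s\varphi^4\le C$, we have $\hat v_s-\operatorname{var}(\varphi\mid\mathcal S=s)=o_p(1)$. ∎

## E Proof of Theorem 2

Let $x_1$ have a smooth even density $f_1$, supported in $[-3,3]$ and equal to a constant $f_0>0$ on $[-2,2]$. Independently, let $z=(1,z_*^\top)^\top$ with $z_*\sim N(0,I_{p_0})$, where $p_0=p-1$. Let $\mathcal S$ be uniform and independent of $(x,y)$.

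The law of $u$ is the same under all hypotheses. The data can therefore be generated from $n$ i.i.d. copies of $(x,y)$ and independent randomness, and it suffices to consider those copies.

Write $X_v=v^\top z_*$, and define $P_{v,h}$ by
$$P_{v,h}(y=1\mid x)=g(\tau+x_1-X_v)+h(x).$$
Every perturbation $h$ below has three properties:

- it vanishes unless $|x_1-X_v|\le2$;
- its $C^\beta$ norm in $x_1$ is at most a small constant;
- $E(h\mid z)=E(x_1h\mid z)=0$.

The displayed probability then lies in $[0,1]$, and $\bar\theta=(1,\tau,-v^\top)^\top$. For $\|v\|\le1$ and large $K$, we have $P_{v,h}\in\mathcal P_p(\beta,K)$. The target is
$$\bar D(P_{v,h})=D_0(v)-E\{h(x)\operatorname{sign}(x_1-X_v)\},\qquad D_0(v)=\bar D(P_{v,0}).\tag{E.1}$$
Here $D_0(v)=E\int\ell(t)f_1(t+X_v)\,dt$, where $\ell(t)$ equals $g(\tau+t)$ for $t\le0$ and $1-g(\tau+t)$ for $t>0$. Thus $D_0$ depends only on $\|v\|$. A Taylor expansion of $f_1$ gives $D_0(v)-D_0(0)=O(\|v\|^2)$.

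We use Le Cam's method. Suppose $\bar D$ is constant under each of two priors, the two values differ by $2\Delta$, and the mixtures have total variation distance at most $1/2$. Then every estimator has error at least $\Delta$ with probability at least $1/4$ under some law. It suffices to treat the three terms of the theorem separately.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $\pi_r$ be the uniform law on the sphere of radius $r$ in $\mathbb R^{p_0}$. For $v\sim\pi_r$ and $\|v'\|=r$, we use the standard bound
$$E\exp(t\,v^\top v')\le\exp\{t^2r^4/(2p_0)\}.\tag{E.2}$$

### E.1 The term $n^{-1/2}$

Choose a smooth odd $h_0$, supported in $[-1,1]$, with $\int th_0(t)\,dt=0$ and $\int_0^1h_0\ne0$. Compare $P_{0,0}$ with $P_{0,h}$, where $h=\epsilon n^{-1/2}h_0(x_1)$. The chi-squared divergence of the $n$-fold products is at most $e^{C\epsilon^2}-1$. By (E.1), the targets differ by a constant multiple of $n^{-1/2}$.

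### E.2 The term $(\sqrt p/n)^{(1+\beta)/2}$

If $p=1$, this term is at most $n^{-1/2}$. If $\beta\ge1/2$, it is dominated by the third term when $\sqrt p\ge\log n$, and by the first otherwise. We may thus assume $p\ge2$ and $\beta<1/2$.

Choose an odd $h_1$, supported in $[-1,1]$ and smooth away from zero, such that
$$h_1(t)=\operatorname{sign}(t)|t|^\beta\quad(|t|\le1/2),\qquad \int th_1(t)\,dt=0.$$
Let $h_v=\epsilon h_1(x_1)\chi(X_v)$, and abbreviate $P_{v,h_v}$ to $Q_v$. We compare $v=0$ with $v\sim\pi_r$, where $r=\epsilon'p_0^{1/4}n^{-1/2}$.

For $|a|\le1/2$,
$$\int h_1(t)\{\operatorname{sign}(t-a)-\operatorname{sign}(t)\}\,dt=-\frac{2|a|^{1+\beta}}{1+\beta}.$$
Since $X_v\sim N(0,r^2)$ and $r\to0$, (E.1) gives
$$\bar D(Q_v)-\bar D(Q_0)=\frac{2\epsilon f_0}{1+\beta}E|X_v|^{1+\beta}+O(r^2)\asymp r^{1+\beta}.\tag{E.3}$$

Let $m_v$ be the regression function under $Q_v$. The function $m_0$ depends only on $x_1$ and is bounded away from zero and one on $[-3,3]$. Taylor expansion in $X_v$ gives
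$$m_v-m_0=a_1(x_1)X_v+a_2(x_1)X_v^2+O(|X_v|^3),$$
with $a_1$ and $a_2$ bounded. Centered Gaussian moments of total degree three vanish. Hence
$$\Gamma(v,v'):=E\frac{(m_v-m_0)(m_{v'}-m_0)}{m_0(1-m_0)}=C_2v^\top v'+O(r^4).$$
We now use the second-moment method (Ingster and Suslina, 2003). For independent $v,v'\sim\pi_r$, one plus the chi-squared divergence of the mixture from $Q_0^{\otimes n}$ equals $E\{1+\Gamma(v,v')\}^n$. By (E.2), this is at most
$$\exp(Cnr^4+Cn^2r^4/p_0)\le\exp(C\epsilon'^4).$$
A small constant $\epsilon'$ gives the required bound.

For Remark 3, take the law $Q_0$ and $\theta=(1,\tau,-v^\top)^\top$. Then
$$D(\theta)-\bar D=E\int_0^{X_v}\{2m_0(t)-1\}f_1(t)\,dt.$$
The smooth part of $m_0$ contributes $O(\|v\|^2)$, so this has the same expansion as (E.3), with $r=\|v\|$.

### E.3 The term $\{p/(n\log n)\}^\alpha$

If $p_0<128\log n$, this term is $O(n^{-3/4})$ and Section E.1 suffices. Assume $p_0\ge128\log n$.

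We place a perturbation with many vanishing moments along the unknown boundary. Hiding such a profile in a random direction is familiar from Diakonikolas et al. (2017). We compare the resulting mixtures one observation at a time, by a hybrid argument in the sense of Goldwasser and Micali (1984).

**Construction.** Let $k$ be an odd integer in $[4\log n,4\log n+2]$. Fix a smooth nonzero $B:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$, and define
$$\Omega(t)=\binom{k}{(k-1)/2}^{-1}\sum_{j=0}^k(-1)^j\binom kjB(t-j+k/2).$$
The summands have disjoint supports, and their normalized coefficients are at most one in absolute value. The sum is a $k$th finite difference. Therefore
$$\|\Omega\|_{C^\beta}\le C,\quad \int\Omega^2\le k+1,\quad \int\Omega=\int t\,\Omega(t)\,dt=0,\quad |\widehat\Omega(\omega)|\le|\omega|^k.$$
The identity $\sum_{j\le i}(-1)^j\binom kj=(-1)^i\binom{k-1}i$, with $i=(k-1)/2$, gives
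$$\Big|\int\Omega(t)\operatorname{sign}(t)\,dt\Big|=\frac{k+1}k\int B.$$

For a small constant $\epsilon$, put
$$r=\epsilon\sqrt{p_0/n},\qquad \varpi=r/\sqrt{ek},\qquad a=\epsilon\varpi^{2\alpha-1},\qquad h_v(x)=a\,\Omega\Big(\frac{x_1-X_v}{\varpi}\Big)\chi(X_v).$$
Since $p\le n/\log n$, we have $\varpi(k+1)/2\le1$. Thus $|x_1-X_v|\le1$ and $f_1(x_1)=f_0$ on the support of $h_v$. Also $2\alpha-1=\max(\beta,1/2)$, so $h_v$ has the three required properties, and
$$Eh_v^2\le a^2\varpi f_0(k+1)\le r^2.\tag{E.4}$$

We compare $P_{v,0}$ with $P_{v,h_v}$, drawing $v\sim\pi_r$ under both hypotheses. By (E.1), the target is constant under each prior. The two values differ by
$$a\varpi f_0\,E\chi(X_v)\,\frac{k+1}k\int B\ \asymp\ \varpi^{2\alpha}\ \asymp\ \Big(\frac p{n\log n}\Big)^\alpha.$$

**Separated perturbations are almost orthogonal.** Let $\Xi(t)=\int\Omega(t')\Omega(t'+t)\,dt'$. Integration over $x_1$ gives
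$$\Gamma(v,v'):=E(h_vh_{v'})=a^2\varpi f_0\,E\{\chi(X_v)\chi(X_{v'})\,\Xi(X_{v-v'}/\varpi)\}.$$
Suppose $\|v-v'\|\ge r$. Then $X_{v-v'}/\varpi$ is Gaussian with variance $\sigma^2\ge ek$. Since $(2k-1)!!\le k^k$,
$$0\le E\,\Xi(X_{v-v'}/\varpi)=\frac1{2\pi}\int|\widehat\Omega(\omega)|^2e^{-\sigma^2\omega^2/2}\,d\omega\le(k/\sigma^2)^k\le n^{-4}.$$
For small $\epsilon$, $\Pr(|X_v|>1/2)\le2e^{-1/(8r^2)}\le2n^{-4}$. By $|\Xi|\le k+1$ and (E.4), removing the two cut-offs changes $\Gamma$ by at most $4n^{-4}$. For all $v,v'$ on the sphere, it follows that
$$|\Gamma(v,v')|\le5n^{-4}+I(\|v-v'\|<r).\tag{E.5}$$

**Replacing one observation.** Let $\mathbb M_j$ be the law of the sample obtained as follows. Draw $v\sim\pi_r$, take the first $j$ observations from $P_{v,h_v}$, and take the rest from $P_{v,0}$. The two mixtures of interest are $\mathbb M_0$ and $\mathbb M_n$.

Fix $j$ and let $\mathcal O$ denote all observations except the $j$th. The joint law of $(v,\mathcal O)$ is the same in the constructions of $\mathbb M_{j-1}$ and $\mathbb M_j$. Write $\pi(\cdot\mid\mathcal O)$ for the common posterior. Let $v'$ be a draw from it, conditionally independent of $v$ given $\mathcal O$. Then
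$$\operatorname{TV}(\mathbb M_{j-1},\mathbb M_j)=E_{\mathcal O}E_x\Big|\int h_v(x)\,\pi(dv\mid\mathcal O)\Big|\le\{E\,\Gamma(v,v')\}^{1/2}.\tag{E.6}$$

It remains to show that $v$ and $v'$ are rarely close. Let $\mathcal L_v$ be the likelihood ratio of $\mathcal O$ given $v$, relative to $Q=P_{0,0}^{\otimes(n-1)}$. The regression function under $P_{0,0}$ is bounded away from zero and one. By (E.4) and the boundedness of $\dot g$,
$$E_Q\mathcal L_v^2\le\exp(Cnr^2)=\exp(C\epsilon^2p_0),$$
where $C$ does not depend on $\epsilon$.

Change measure so that $v\sim\pi_r$ and $\mathcal O\sim Q$ are independent, keeping the same kernel for drawing $v'$ from $\mathcal O$. Under this measure, $v$ and $v'$ are independent. The event $\|v-v'\|<r$ is the event $v^\top v'>r^2/2$, which has probability at most $e^{-p_0/8}$ by (E.2). Cauchy–Schwarz therefore gives, under the original measure and for small $\epsilon$,
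$$\Pr(\|v-v'\|<r)\le\exp(C\epsilon^2p_0/2-p_0/16)\le e^{-p_0/32}\le n^{-4}.$$

Combining this with (E.5) and (E.6) and summing over $j$ yields
$$\operatorname{TV}(\mathbb M_0,\mathbb M_n)\le\sqrt6/n.$$
Le Cam's method gives the third term and completes the proof of Theorem 2. ∎
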